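\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Embedding Theorems for Generalized Barron Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A generalized Barron space $B_\sigma^\varphi$ consists of infinitely wide shallow networks with activation $\sigma$ whose parameter measures integrate a weight $\varphi$. Lu and Zhang proved that, under growth conditions on the derivatives of $\sigma$, this space embeds into $W^{k,\infty}$ and its elements can be differentiated under the integral sign. We prove their theorem, with the same hypotheses, by integrating the one-variable fundamental theorem of calculus against the parameter measure. The argument also yields a necessary and sufficient condition for the embedding and the best constant for each order of derivative. We then prove their embedding theorem between two generalized Barron spaces without using a product measure or Fubini's theorem.
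\end{abstract}

\maketitle

\section{Introduction}

A shallow neural network is a finite sum of neurons,
\[
f_n(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i).
\]
Barron \cite{Barron} found a class of functions which such sums approximate at a rate independent of the dimension. A later approach, developed for ReLU networks in \cite{EMW}, replaces the sum by an integral over the parameters $(w,b)$ and measures a function by the size of its representing measures. The resulting spaces have also been studied as variation spaces \cite{SX} and as reproducing kernel Banach spaces \cite{BDRV}.

Two basic questions are how smooth the elements of these spaces are, and how the spaces depend on $\sigma$. Barron functions for ReLU are Lipschitz continuous \cite{EW}, and Sobolev embeddings for $\mathrm{ReLU}^k$ were obtained in \cite{LLMP}. Different activations were compared in \cite{HSSB} by pushing forward representing measures. Lu and Zhang \cite{LZ} treated both questions for the spaces $B_\sigma^\varphi$, in which the measure is weighted by a general function $\varphi$. Their principal result is the Sobolev embedding $B_\sigma^\varphi\hookrightarrow W^{k,\infty}$, with a formula for the derivatives \cite[Theorem 2.3]{LZ}. Their main comparison result \cite[Theorem 2.9]{LZ} is a criterion for $B_{\sigma_2}^{\varphi_2}\hookrightarrow B_{\sigma_1}^{\varphi_1}$. We know of no other proofs of these statements in this generality.

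This paper gives simpler proofs of both theorems at full strength.

First, we treat the Sobolev embedding. The proof in \cite{LZ} is already short, but it relies on the weak chain rule of order $k$ for a ridge function $\sigma(w\cdot x+b)$ with $\sigma\in W^{k,1}_{\mathrm{loc}}$. That rule is the one-neuron case of the derivative formula. It is used there without proof, between two exchanges of the parameter integral with an integral over the domain. We keep the weight estimate of \cite{LZ} and replace the rest by one first-order identity on a line segment, which requires a single exchange. The chain rule for ridge functions then comes out as a special case. Differentiating an integral by means of the fundamental theorem of calculus is a classical device; see Talvila \cite{Talvila}.

Second, we note that this argument is sharp: for continuous $\sigma$, the one estimate that it needs is also necessary for the embedding.

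Third, we treat the comparison theorem. In \cite{LZ} it rests on Lemma 2.8 and Appendix A, where a complex set function is extended from rectangles to a product space, its total variation is estimated, and a Fubini theorem for complex kernels is applied. After dividing each neuron by its weight, we need only bounded functions, and uniform approximation by simple functions replaces that construction. Such normalizations appear in \cite{BDRV,SX}, and passing from indicators to general integrands is the usual textbook technique; see \cite{Cohn}.

Section \ref{sec:main} contains the definitions and these three arguments, in the same order. Section \ref{sec:conclusion} concludes. The appendix checks that the Sobolev statement does not depend on the choice of representatives for $\sigma$ and its derivatives. No result of \cite{LZ} is used in a proof.

\section{Generalized Barron spaces and their embeddings}\label{sec:main}

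Throughout, $\Omega=(0,1)^d$, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. Parameter measures are finite complex Borel measures on $\R^{d+1}$, and hence are Radon. All arguments apply unchanged to real activations and signed measures.

\subsection{Generalized Barron spaces and Sobolev embedding}

We start with the definitions of \cite{LZ}.

\begin{definition}[Norm function]\label{def:norm}
An activation function is a Borel map $\sigma:\R\to\mathbb{C}$. A norm function for $\sigma$ is a non-decreasing map $\varphi:[0,\infty)\to(0,\infty)$ such that $\sup_{t\in\R}|\sigma(t)|/\varphi(|t|)<\infty$.
\end{definition}

\begin{definition}[Generalized Barron space]
For a parameter measure $\rho$, put
\[
\|\rho\|_\varphi:=\int_{\R^{d+1}}\varphi(\|w\|_1+|b|)\dd|\rho|(w,b).
\]
We say that $\rho$ represents $f$ in $B_\sigma^\varphi$ if $\|\rho\|_\varphi<\infty$ and
\[
f(x)=\int_{\R^{d+1}}\sigma(w\cdot x+b)\dd\rho(w,b)\qquad\text{for a.e. }x\in\Omega .
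\]
The space $B_\sigma^\varphi$ consists of the functions which have a representing measure, and $\|f\|_{B_\sigma^\varphi}$ is the infimum of $\|\rho\|_\varphi$ over these measures.
\end{definition}

The integral converges for every $x\in\Omega$, because $|w\cdot x+b|\le\|w\|_1+|b|$.

For $\sigma\in W^{k,1}_{\mathrm{loc}}(\R)$ we use the customary representatives: $\sigma,\dots,\sigma^{(k-1)}$ are locally absolutely continuous, and $\sigma^{(k)}$ is Borel. Appendix \ref{app:rep} shows that this loses no generality, and that \eqref{eq:growth} may be assumed only almost everywhere.

\begin{theorem}[Sobolev embedding; {\cite[Theorem 2.3]{LZ}}]\label{thm:sobolev}
Let $\sigma\in W^{k,1}_{\mathrm{loc}}(\R)$, let $\varphi$ be a norm function for $\sigma$, and put $\varphi_m(t):=\varphi(t)/(1+t)^m$ for $t\ge0$. Suppose that $\varphi_k$ is non-decreasing and that
\begin{equation}\label{eq:growth}
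|\sigma^{(m)}(t)|\le C\varphi_m(|t|),\qquad t\in\R,\quad 0\le m\le k .
\end{equation}
If $\rho$ represents $f$ in $B_\sigma^\varphi$, then $f$ has the weak derivatives
\begin{equation}\label{eq:formula}
\partial^\alpha f(x)=\int_{\R^{d+1}}w^\alpha\sigma^{(|\alpha|)}(w\cdot x+b)\dd\rho(w,b),\qquad|\alpha|\le k,
\end{equation}
and $\|\partial^\alpha f\|_{L^\infty(\Omega)}\le C\|f\|_{B_\sigma^\varphi}$. In particular, $B_\sigma^\varphi\hookrightarrow W^{k,\infty}(\Omega)$.
\end{theorem}

\begin{proof}
Let $f_\alpha$ denote the right-hand side of \eqref{eq:formula}, and write $m=|\alpha|$ and $r=\|w\|_1+|b|$. Since $\varphi_m(t)=(1+t)^{k-m}\varphi_k(t)$ is non-decreasing,
\begin{equation}\label{eq:bound}
|w^\alpha\sigma^{(m)}(w\cdot x+b)|\le Cr^m\varphi_m(r)\le C\varphi(r),\qquad x\in\Omega .
\end{equation}
Thus $f_\alpha$ is a Borel function with $|f_\alpha|\le C\|\rho\|_\varphi$.

For $m<k$, the fundamental theorem of calculus gives, for all real $z,t,w_j$,
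\[
\sigma^{(m)}(z+tw_j)-\sigma^{(m)}(z)=\int_0^t w_j\,\sigma^{(m+1)}(z+sw_j)\dd s .
\]
Let $x,\,x+te_j\in\Omega$. Take $z=w\cdot x+b$, multiply by $w^\alpha$, and integrate against $\rho$. Fubini's theorem applies by \eqref{eq:bound} and gives
\begin{equation}\label{eq:line}
f_\alpha(x+te_j)-f_\alpha(x)=\int_0^t f_{\alpha+e_j}(x+se_j)\dd s .
\end{equation}
So $f_\alpha$ is a primitive of the bounded function $f_{\alpha+e_j}$ in the variable $x_j$. Integration by parts in this one variable shows that $\partial_jf_\alpha=f_{\alpha+e_j}$ weakly. As $f_0=f$ a.e., we get $\partial^\alpha f=f_\alpha$ for all $|\alpha|\le k$. The norm bound follows by taking the infimum over $\rho$.
\end{proof}

\begin{remark}
The choice $\rho=\delta_{(w,b)}$ gives the chain rule for ridge functions. Also, \eqref{eq:line} holds at every point, so each $f_\alpha$ with $|\alpha|<k$ is Lipschitz. For $k\ge1$, the representative $f_0$ therefore lies in $C^{k-1,1}(\Omega)$, and it satisfies \eqref{eq:formula} classically for $|\alpha|<k$.
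\end{remark}

\subsection{Sharpness and conventional Barron-type spaces}

The growth hypotheses were used only to obtain \eqref{eq:bound}. We now show that a bound of this form is also necessary. For $\sigma\in W^{k,\infty}_{\mathrm{loc}}(\R)$, put
\[
A_m:=\sup_{r>0}\frac{r^m\,\|\sigma^{(m)}\|_{L^\infty(-r,r)}}{\varphi(r)},\qquad1\le m\le k .
\]

\begin{proposition}\label{prop:sharp}
Let $\sigma$ be continuous, let $\varphi$ be a norm function for $\sigma$, and let $k\ge1$. Then $B_\sigma^\varphi\hookrightarrow W^{k,\infty}(\Omega)$ if and only if $\sigma\in W^{k,\infty}_{\mathrm{loc}}(\R)$ and $A_1,\dots,A_k$ are finite. In that case \eqref{eq:formula} holds, and $A_m$ is the least constant $A$ such that
\begin{equation}\label{eq:sharp}
\max_{|\alpha|=m}\|\partial^\alpha f\|_{L^\infty(\Omega)}\le A\|f\|_{B_\sigma^\varphi}\qquad\text{for all }f\in B_\sigma^\varphi .
\end{equation}
\end{proposition}

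\begin{proof}
Suppose that $\sigma\in W^{k,\infty}_{\mathrm{loc}}(\R)$ and that the $A_m$ are finite. Take $\sigma^{(k)}$ to be the classical derivative of $\sigma^{(k-1)}$ where it exists, and zero elsewhere. Then $|\sigma^{(m)}(t)|\le\|\sigma^{(m)}\|_{L^\infty(-r,r)}$ whenever $|t|<r$ and $1\le m\le k$. If $w\ne0$ and $x\in\Omega$, then $|w\cdot x+b|<r:=\|w\|_1+|b|$. Hence, for $m\ge1$, the left-hand side of \eqref{eq:bound} is at most $A_m\varphi(r)$; this is trivially true for $w=0$ as well. For $m=0$, Definition \ref{def:norm} bounds it by a multiple of $\varphi(r)$. The proof of Theorem \ref{thm:sobolev} now gives \eqref{eq:formula}, the embedding, and \eqref{eq:sharp} with $A=A_m$.

Conversely, suppose that the embedding holds. For each $r>0$, the neuron $\sigma(2rx_1-r)$ lies in $W^{k,\infty}(\Omega)$ and depends only on $x_1$, so $\sigma\in W^{k,\infty}(-r,r)$. The neurons $\sigma(\pm rx_1)$ have Barron norm at most $\varphi(r)$. Applying \eqref{eq:sharp} to both, with $\alpha=me_1$, gives $r^m\|\sigma^{(m)}\|_{L^\infty(-r,r)}\le A\varphi(r)$. Thus $A_m\le A$ for every admissible $A$.
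\end{proof}

\begin{remark}
The extended Barron spaces correspond in \cite{LZ} to $\sigma=\mathrm{ReLU}^k$ and $\varphi(r)=1+r^k$. For this pair, $A_m=k!/(k-m)!$. The spectral Barron spaces correspond to $\sigma(t)=e^{2\pi it}$ and $\varphi(r)=(1+r)^s$. For this pair, the embedding into $W^{k,\infty}(\Omega)$ holds exactly when $k\le s$.

More generally, if $\sigma$ is not a polynomial of degree less than $k$, then $A_k<\infty$ forces $\varphi(r)\ge cr^k$ for large $r$, with $c>0$. For example, the space with the logistic sigmoid and $\varphi(r)=1+r$ does not embed into $W^{2,\infty}(\Omega)$. The discussion following \cite[Theorem 2.3]{LZ} infers such an embedding from \cite[Theorem 1]{HSSB}, but the higher-order part of that result assumes a bounded parameter set.
\end{remark}

\subsection{Embeddings between generalized Barron spaces}

We next let both the activation and the norm function vary.

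\begin{definition}[Complex kernel]
A complex kernel on $\R^{d+1}$ is a family $(\mu_\theta)_{\theta\in\R^{d+1}}$ of parameter measures such that $\theta\mapsto\mu_\theta(E)$ is Borel for every Borel set $E$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.9]{LZ}}]\label{thm:comparison}
For $i=1,2$, let $\sigma_i$ be an activation function with norm function $\varphi_i$, and put $\Phi_i(w,b):=\varphi_i(\|w\|_1+|b|)$. Let $\rho$ represent $f$ in $B_{\sigma_2}^{\varphi_2}$. Suppose that there are a complex kernel $(\mu_\theta)$ and a constant $M$ such that, for all $\theta=(w,b)\in\operatorname{supp}\rho$ and $x\in\Omega$,
\begin{equation}\label{eq:kernel}
\sigma_2(w\cdot x+b)=\int_{\R^{d+1}}\sigma_1(\omega\cdot x+\beta)\dd\mu_\theta(\omega,\beta),
\qquad
\|\mu_\theta\|_{\varphi_1}\le M\Phi_2(\theta).
\end{equation}
Then there is a parameter measure $\nu$ with $\|\nu\|_{\varphi_1}\le M\|\rho\|_{\varphi_2}$ and
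\begin{equation}\label{eq:transfer}
\int_{\R^{d+1}}\sigma_1(\omega\cdot x+\beta)\dd\nu=\int_{\R^{d+1}}\sigma_2(w\cdot x+b)\dd\rho\qquad\text{for every }x\in\Omega .
\end{equation}
In particular, $f\in B_{\sigma_1}^{\varphi_1}$ and $\|f\|_{B_{\sigma_1}^{\varphi_1}}\le M\|\rho\|_{\varphi_2}$.

If the hypothesis holds with one constant $M$ for representing measures $\rho_n$ of $f$ satisfying $\|\rho_n\|_{\varphi_2}\to\|f\|_{B_{\sigma_2}^{\varphi_2}}$, then $\|f\|_{B_{\sigma_1}^{\varphi_1}}\le M\|f\|_{B_{\sigma_2}^{\varphi_2}}$. If this is so for every $f\in B_{\sigma_2}^{\varphi_2}$ with the same $M$, then $B_{\sigma_2}^{\varphi_2}\hookrightarrow B_{\sigma_1}^{\varphi_1}$ with norm at most $M$.
\end{theorem}

\begin{proof}
For a bounded Borel function $h$ on $\R^{d+1}$, set
\[
\Lambda(h):=\int_{\operatorname{supp}\rho}\left[\int_{\R^{d+1}}h\,\Phi_1\dd\mu_\theta\right]\mathrm{d}\rho(\theta).
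\]
The bracket is Borel in $\theta$, being the limit of $\int s_n\dd\mu_\theta$ for simple functions $s_n\to h\Phi_1$ with $|s_n|\le|h|\Phi_1$. Its modulus is at most $M\Phi_2(\theta)\sup|h|$, so
\begin{equation}\label{eq:Lambda}
|\Lambda(h)|\le M\|\rho\|_{\varphi_2}\sup|h| .
\end{equation}
By dominated convergence in the inner and outer integrals, $\lambda(E):=\Lambda(\mathbf 1_E)$ is countably additive, and so is a complex measure. The identity $\Lambda(h)=\int h\dd\lambda$ holds for simple $h$, and hence for all bounded Borel $h$ by uniform approximation. Thus \eqref{eq:Lambda} says that $|\lambda|(\R^{d+1})\le M\|\rho\|_{\varphi_2}$.

Put $\mathrm{d}\nu:=\Phi_1^{-1}\dd\lambda$. This measure is finite because $\Phi_1\ge\varphi_1(0)>0$, and $\|\nu\|_{\varphi_1}=|\lambda|(\R^{d+1})$. For $x\in\Omega$, the function
\[
h(\omega,\beta):=\sigma_1(\omega\cdot x+\beta)/\Phi_1(\omega,\beta)
\]
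is bounded by Definition \ref{def:norm}. For this $h$, the identity $\int h\dd\lambda=\Lambda(h)$ is exactly \eqref{eq:transfer}, in view of \eqref{eq:kernel}. The last two assertions follow by applying the norm bound to $\rho_n$ and letting $n\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The Sobolev embedding of Lu and Zhang follows from the weight estimate \eqref{eq:bound} and the one-variable identity \eqref{eq:line}. Neurons depending on a single coordinate show that this argument gives the exact condition for the embedding and the best constants. Their comparison theorem reduces to an identity for bounded Borel functions once each neuron is divided by its weight.

\appendix

\section{Independence of representatives}\label{app:rep}

Weak derivatives are defined up to Lebesgue null sets, while $\rho$ may be singular. Whichever proof is used, one should therefore check that \eqref{eq:formula} is unambiguous. Let $k\ge1$, let $\sigma,\dots,\sigma^{(k)}$ be arbitrary Borel representatives, and assume the hypotheses of Theorem \ref{thm:sobolev} with \eqref{eq:growth} holding only almost everywhere.

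Replace $\sigma,\dots,\sigma^{(k-1)}$ by their locally absolutely continuous representatives, and set $\sigma^{(k)}=0$ wherever its bound fails. Then \eqref{eq:growth} holds at every $t\ne0$. Indeed, for $m<k$ we can approach $t$ through points of smaller modulus at which the bound holds, and use continuity of $\sigma^{(m)}$ and monotonicity of $\varphi_m$. Since $\varphi_m(0)=\varphi(0)>0$, it also holds at $t=0$ after enlarging $C$. So Theorem \ref{thm:sobolev} applies to the new representatives.

All changes take place on a Borel null set $Z\subset\R$. For $w\ne0$, the set $\{x\in\Omega:w\cdot x+b\in Z\}$ is null. By Tonelli's theorem,
\[
|\rho|\bigl(\{(w,b):w\ne0,\ w\cdot x+b\in Z\}\bigr)=0\qquad\text{for a.e. }x\in\Omega .
\]
Parameters with $w=0$ contribute a constant to $f$, and contribute nothing to the right-hand side of \eqref{eq:formula} when $\alpha\ne0$. Hence both sides of \eqref{eq:formula} are unchanged almost everywhere for $\alpha\ne0$. The formula and the bound $\|\partial^\alpha f\|_{L^\infty(\Omega)}\le C\|\rho\|_\varphi$ thus hold for the original representatives. For $\alpha=0$, and so also when $k=0$, the formula is the representation of $f$, and the bound follows from Definition \ref{def:norm}. Taking the infimum over $\rho$ gives the embedding.

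\begin{thebibliography}{10}

\bibitem{Barron}
A.~R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory \textbf{39} (1993), 930--945.

\bibitem{BDRV}
F.~Bartolucci, E.~De~Vito, L.~Rosasco and S.~Vigogna, \emph{Understanding neural networks with reproducing kernel Banach spaces}, Appl. Comput. Harmon. Anal. \textbf{62} (2023), 194--236.

\bibitem{Cohn}
D.~L. Cohn, \emph{Measure Theory}, 2nd ed., Birkh\"auser, New York, 2013.

\bibitem{EMW}
W.~E, C.~Ma and L.~Wu, \emph{The Barron space and the flow-induced function spaces for neural network models}, Constr. Approx. \textbf{55} (2022), 369--406.

\bibitem{EW}
W.~E and S.~Wojtowytsch, \emph{Representation formulas and pointwise properties for Barron functions}, Calc. Var. Partial Differential Equations \textbf{61} (2022); arXiv:2006.05982.

\bibitem{HSSB}
T.~J. Heeringa, L.~Spek, F.~Schwenninger and C.~Brune, \emph{Embeddings between Barron spaces with higher order activation functions}, arXiv:2305.15839, version dated May 2024.

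\bibitem{LLMP}
Y.~Li, S.~Lu, P.~Math\'e and S.~V. Pereverzev, \emph{Two-layer networks with the $\mathrm{ReLU}^k$ activation function: Barron spaces and derivative approximation}, Numer. Math. \textbf{156} (2024), 319--344.

\bibitem{LZ}
S.~Lu and L.~Zhang, \emph{On generalized Barron spaces for shallow neural networks}, arXiv:2608.06843, 2026.

\bibitem{SX}
J.~W. Siegel and J.~Xu, \emph{Characterization of the variation spaces corresponding to shallow neural networks}, Constr. Approx. \textbf{57} (2023), 1109--1132.

\bibitem{Talvila}
E.~Talvila, \emph{Necessary and sufficient conditions for differentiating under the integral sign}, Amer. Math. Monthly \textbf{108} (2001), 544--548.

\end{thebibliography}

\end{document}
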